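\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib,hyperref}
\newcommand{\s}{\mathbf{s}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\pt}[1]{\langle #1\rangle}
\newcommand{\dmax}{\delta_{\max}}
\newtheorem{defn}{Definition}
\newtheorem{pro}{Proposition}
\newtheorem{rem}{Remark}

\begin{document}
\title{\large\textbf{Optimal Bias and Mean Squared Error in the Differentially Private Release of Many Statistics with Univariate Bounding Constraints}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
Suppose that $r$ statistics with public bounds and sensitivity $\delta$ are released under $\epsilon$-differential privacy, and that every released value must respect its bounds. Liu showed that the truncated and boundary inflated truncated (BIT) Laplace mechanisms have mean squared error (MSE) at most $2\lambda^2$ and bias of order $\lambda$, where $\lambda=r\delta/\epsilon$. Later methods lower the constant in the bias, which still grows linearly with $r$. We remove this growth. We give a mechanism that respects the bounds, has MSE $O(\lambda^2)$, and has bias $O(\delta/\epsilon)$ whenever the length $L$ of each range exceeds $2\lambda$ by a fixed factor. For $\epsilon\le1$ this order of bias is unavoidable even when one statistic receives the whole budget. We then characterize the pairs of bias and MSE that can be guaranteed as $r\to\infty$, over all $\epsilon$-differentially private mechanisms. The least bias tends to $\frac L2(1-\frac{L}{2\lambda})_+$, so the threshold $2\lambda$ is sharp. For $L\ge4\lambda$, the least MSE compatible with vanishing bias is exactly $\lambda^2$.

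\vspace{0.4cm}
\noindent\textit{\textbf{keywords}}: bounding constraints, bias, mean squared error, randomized rounding, total variation, minimax
\end{abstract}

\section{Introduction}\label{sec:intro}
Differential privacy (DP) limits what a release can reveal about any one record \citep{dmns}. The noise it requires can carry a proportion above one or a count below zero, and such values are usually repaired before publication. The repair introduces bias. This matters most in a large release. The noise on each statistic grows with the number of statistics that share the privacy budget, and biases of the same sign accumulate when users add up the released values.

\citet{liu} analyzed two repairs of the Laplace mechanism with scale $\lambda$. The truncated mechanism conditions the output to lie within the bounds, and the boundary inflated truncated (BIT) mechanism moves an out-of-bounds output to the nearest bound. Proposition 1 of that paper gives both biases exactly. At an end of a long range they are about $\lambda$ and $\lambda/2$. Proposition 2 bounds both mean squared errors (MSE) by $2\lambda^2$. The results extend to $r$ statistics with sensitivities $\delta_1,\dots,\delta_r$ by taking $\lambda=\sum_j\delta_j/\epsilon$, so that the bias of each statistic reflects the sensitivities of all of them.

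Several papers have continued this study. \citet{holohan} showed that the truncated mechanism in general needs a larger scale to satisfy $\epsilon$-DP. On a half-line, \citet{mm} reduced the worst-case bias to about $0.35\lambda$ by shifting the output before the repair. They proved that post-processing Laplace noise cannot make the bias arbitrarily small, and asked which mechanism has the least worst-case bias. \citet{zhu} studied the bias of projections onto linear constraints. For many statistics one can replace Laplace noise by the $l_\infty$ mechanism \citep{ht,su}, whose BIT version has bias about $\lambda/4$. All these biases grow linearly with $r$. Exactly unbiased post-processing has been developed by \citet{calmon} and \citet{hill}, but an exactly unbiased $\epsilon$-DP estimate of a nonconstant statistic cannot respect a bound that the statistic attains.

In this paper we show that the bias need not grow with $r$. If each range is longer than $2\lambda$ by a fixed factor, the $j$-th statistic can be released within its bounds with bias $O(\delta_j/\epsilon)$ and MSE $O(\lambda^2)$. We also show that, as $r$ grows, the best guarantees available from arbitrary $\epsilon$-DP mechanisms converge to those of a one-dimensional problem with a total variation constraint. That problem yields the exact limiting bias for every length of range. For ranges of length at most $2\lambda$ or at least $4\lambda$, it also yields in closed form the least MSE at that bias. To our knowledge these results are new. The improvement is in the dependence on $r$, and we claim none for a single statistic.

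Section \ref{sec:prelim} sets out the notation and the existing mechanisms. Section \ref{sec:method} defines the new mechanism and states its properties and the matching lower bounds. Section \ref{sec:num} gives a numerical comparison, and Section \ref{sec:disc} discusses related techniques and open questions. The proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Differential Privacy and Global Sensitivity}
Two data sets $\x,\x'$ of the same size $n$ are neighbors if they differ in one record.

\begin{defn}[\textbf{$\epsilon$-differential privacy} \citep{dmns}]
A randomized mechanism $\mathcal R$ is $\epsilon$-DP if $\Pr(\mathcal R(\x)\in F)\le e^\epsilon\Pr(\mathcal R(\x')\in F)$ for all neighbors $\x,\x'$ and all measurable sets $F$.
\end{defn}

The statistics are $\s=(s_1,\dots,s_r)$. Each $s_j$ lies in a public interval $[c_{j0},c_{j1}]$ of length $L_j$, and $|s_j(\x)-s_j(\x')|\le\delta_j$ for all neighbors. As in the multidimensional setting of \citet{liu}, one record may affect all the statistics. We write
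\[
\delta_+=\sum_{j=1}^r\delta_j,\qquad \dmax=\max_j\delta_j,\qquad \lambda=\delta_+/\epsilon .
\]
A mechanism is \emph{in-bounds} if its output $\s^*$ always has $s_j^*\in[c_{j0},c_{j1}]$ for every $j$. The bias $\E(s_j^*)-s_j$ and the MSE $\E(s_j^*-s_j)^2$ are computed with the data fixed.

The point mass at $y$ is denoted by $\pt y$. A signed measure $\mu$ has positive and negative parts $\mu^+$ and $\mu^-$, and $\|\mu\|$ is the sum of their masses. For two distributions, $\|P-Q\|$ is thus twice their total variation distance.

\subsection{Existing Bounding Procedures}\label{sec:existing}
By \citet[Proposition 1]{liu}, the BIT Laplace mechanism has bias
\[
\frac\lambda2\left[e^{-(s_j-c_{j0})/\lambda}-e^{-(c_{j1}-s_j)/\lambda}\right],
\]
and the bias of the truncated Laplace mechanism is at least as large in absolute value.

When $\delta_j=\delta$ for all $j$, the $l_\infty$ mechanism draws $T$ from the gamma distribution with shape $r+1$ and scale $\delta/\epsilon$, and adds independent uniform noise on $[-T,T]$ to the statistics \citep[Section 4.1]{su}. Given $T$, the BIT repair leaves an absolute bias of at most $T/4$, with equality at either bound when $T\le L_j$, and an MSE of at most $T^2/3$. Hence
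\begin{equation}\label{eq:linf}
|\text{bias}|\le\frac{(r+1)\delta}{4\epsilon},\qquad \text{MSE}\le\frac{(r+1)(r+2)\delta^2}{3\epsilon^2}\le2\lambda^2 .
\end{equation}

\section{Widened Mechanisms}\label{sec:method}
We begin with a separate rule for each statistic. These rules need not be private. We then make them jointly $\epsilon$-DP by a common random modification that hardly changes any one of them.

\subsection{Definitions}
\begin{defn}[\textbf{stable rule}]
Let $h>0$. An $h$-stable rule on $[c_0,c_1]$ is a family of distributions $Q_t$ on $[c_0,c_1]$, indexed by $t\in[c_0,c_1]$, such that $\|Q_t-Q_{t'}\|\le|t-t'|/h$. The rule is simple if all $Q_t$ are supported on one finite set and $t\mapsto Q_t$ is piecewise linear with finitely many pieces.
\end{defn}

Extend a simple rule to the real line by $Q_x=Q_{\bar x}$, where $\bar x$ is the point of $[c_0,c_1]$ nearest to $x$. The derivative $Q'_x$ exists at all but finitely many $x$. It has total mass zero and satisfies $h\|Q'_x\|\le1$. Therefore
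\[
A_x=2h(Q'_x)^++(1-h\|Q'_x\|)Q_x,\qquad B_x=2h(Q'_x)^-+(1-h\|Q'_x\|)Q_x
\]
are probability distributions, and $Q_x'=(A_x-B_x)/(2h)$. They describe where mass arrives and where it leaves as $x$ increases. For $u\ge0$ define the widened measure
\begin{equation}\label{eq:wide}
Q_t^u=Q_t+\frac1{2h}\int_t^{t+u}A_x\,dx+\frac1{2h}\int_{t-u}^tB_x\,dx .
\end{equation}
Its total mass is $1+u/h$, whatever the value of $t$.

\begin{defn}[\textbf{widened mechanism}]\label{def:mech}
For each $j$ let $(Q_{j,t})$ be a simple $h_j$-stable rule on $[c_{j0},c_{j1}]$. Draw an integer $N\ge0$ with
\begin{equation}\label{eq:N}
\Pr(N=k)\propto e^{-\epsilon k}\prod_{j=1}^r(1+k\delta_j/h_j).
\end{equation}
Given $N$, draw the $s_j^*$ independently from $Q_{j,s_j}^{N\delta_j}/(1+N\delta_j/h_j)$. Release $\s^*$ and keep $N$ secret.
\end{defn}

To obtain a small bias we widen an unbiased rule. Randomized rounding to a grid of spacing $2h$ is unbiased and $h$-stable. The next definition adapts it to ranges whose length is not a multiple of $2h$.

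\begin{defn}[\textbf{rounding rule}]\label{def:round}
Let $c_1-c_0\ge2h$. Choose the origin and the unit so that $2h=1$ and the range is $[0,\ell]$. In each of the following blocks, $Q_t$ is interpolated linearly between the listed values.
\begin{itemize}
\item[(i)] Length $1$: $Q_0=\pt0$ and $Q_1=\pt1$.
\item[(ii)] Length $\ell\in(1,2)$: $Q_0=\pt0$, $Q_\ell=\pt\ell$, and $Q_{\ell/2}=(1-\frac\ell2)(\pt0+\pt\ell)+(\ell-1)\pt{\ell/2}$.
\item[(iii)] Length $2+2d$ with $0\le d<\frac12$: $Q_0=\pt0$, $Q_{2+2d}=\pt{2+2d}$, and
\begin{align*}
Q_{1/2+d}&=(\tfrac12-d)\pt0+(\tfrac12+d)\pt1,\\
Q_{1+d}&=\tfrac12\pt1+\tfrac12\pt{1+2d},\\
Q_{3/2+d}&=(\tfrac12+d)\pt{1+2d}+(\tfrac12-d)\pt{2+2d}.
\end{align*}
\end{itemize}
If $\ell<2$, the rounding rule is block (i) or (ii). If $\ell\ge2$, it consists of $\lfloor\ell\rfloor-2$ translates of block (i) followed by one translate of block (iii).
\end{defn}

When every $L_j$ is a multiple of $2h$, the widened rounding mechanism has a short description. Draw $N$, add uniform noise on $[-h-N\delta_j,\,h+N\delta_j]$ to $s_j$, and report the nearest of the points $c_{j0},c_{j0}+2h,\dots,c_{j1}$.

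\subsection{Statistical Properties of the Sanitized Statistics}
\begin{pro}[\textbf{privacy and marginal distributions}]\label{pro:priv}
The widened mechanism is in-bounds and $\epsilon$-DP. If $\sum_j\delta_j/h_j\le(1-\eta)\epsilon$ for some $\eta\in(0,1)$, then
\[
\E(N)\le\frac1{e^{\eta\epsilon}-1}\le\frac1{\eta\epsilon},\qquad \E(N^2)\le\frac2{(\eta\epsilon)^2},\qquad
\|\mathrm{law}(s_j^*)-Q_{j,s_j}\|\le\frac{2\delta_j}{\eta\epsilon h_j}.
\]
\end{pro}

The proof is in Appendix \ref{app:priv}. With equal sensitivities and $h_j=\lambda/(1-\eta)$, the last bound is at most $2/(\eta r)$. Each rule is therefore disturbed less as more statistics are released. Our main finite-sample result, proved in Appendix \ref{app:main}, concerns the rounding rule.

\begin{pro}[\textbf{bias and MSE of the widened rounding mechanism}]\label{pro:main}
Let $\epsilon>0$, $\eta\in(0,1)$, $h=\lambda/(1-\eta)$ and $\beta_j=\delta_j/(\eta\epsilon)$. Suppose that $L_j\ge2h$ for every $j$. Put $\kappa_j=1$ if $L_j\ge4h$ and $\kappa_j=9/8$ otherwise. The widened mechanism built from the rounding rules with parameter $h$ is in-bounds and $\epsilon$-DP, and it has the following properties at every data set.
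\begin{itemize}
\item[\textbf{(a)}] $|\E(s_j^*)-s_j|\le\delta_j/(e^{\eta\epsilon}-1)\le\beta_j$.
\item[\textbf{(b)}] $\E(s_j^*-s_j)^2\le v_j$, where $v_j=\kappa_j^2(h+\beta_j)(h+2\beta_j)$.
\item[\textbf{(c)}] For all real $a_1,\dots,a_r$,
\[
\E\Big(\sum_ja_j(s_j^*-s_j)\Big)^2\le\sum_ja_j^2v_j+2\Big(\sum_j|a_j|\beta_j\Big)^2 .
\]
\end{itemize}
\end{pro}

The bound in (a) involves neither $r$ nor the sensitivities of the other statistics.

\begin{rem}[\textbf{comparison with the truncated and BIT Laplace mechanisms}]
Let all $L_j\ge5\lambda$ and take $\eta=1/5$. Every statistic with $\delta_j\le\delta_+/46$ then has MSE below $2\lambda^2$, the bound of \citet{liu}. Its bias is at most $5\delta_j/\epsilon$, in place of about $\delta_+/(2\epsilon)$. For equal sensitivities, (\ref{eq:linf}) covers $r\le45$, so that MSE at most $2\lambda^2$ and bias at most $12\delta/\epsilon$ can be had together for every $r$. If instead $\eta=r^{-1/3}$ and $r\to\infty$, part (c) bounds the MSE of every linear combination by $(1+o(1))\lambda^2\sum_ja_j^2$. For the total of the statistics this is about $r\lambda^2$. The BIT Laplace mechanism gives about $r^2\lambda^2/4$ when the statistics are at their lower bounds.
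\end{rem}

\begin{rem}[\textbf{bias for population parameters}]
Let the $s_j$ be sample means of $r$ attributes with values in $[0,1]$, so that $\delta_j=1/n$. If $r\le(1-\eta)n\epsilon/2$, then averaging (a) over the sample shows that $s_j^*$ has bias at most $1/(\eta\epsilon n)$ for the population mean. Asymptotic unbiasedness thus holds with $r$ proportional to $n$. The condition $\lambda\to0$ in \citet{liu} requires $r=o(n)$ for fixed $\epsilon$.
\end{rem}

\subsection{Optimality}
The next proposition shows that no repair of Laplace noise can match Proposition \ref{pro:main}(a), and that the order $\delta_j/\epsilon$ is the best possible for $\epsilon\le1$. Its proof, in Appendix \ref{app:two}, is the two-point argument of \citet[Proposition 5]{mm}.

\begin{pro}[\textbf{lower bounds on the bias}]\label{pro:two}
\textbf{(a)} If $L_j\ge\lambda$, every in-bounds post-processing of the Laplace mechanism with scale $\lambda$, even one that uses all $r$ coordinates, has absolute bias at least $\lambda/(1+e)$ in coordinate $j$ for some value of $\s$.

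\noindent\textbf{(b)} If $\epsilon\le1$ and $L_j\ge2\delta_j/\epsilon$, there is a statistic $s_j$ with the given bounds and sensitivity for which every in-bounds $\epsilon$-DP mechanism has absolute bias at least $\delta_j/(5\epsilon)$ at some data set.
\end{pro}

It remains to ask whether the condition $L_j>2\lambda$ and the leading term $\lambda^2$ of the MSE can be improved. We answer this through a limit theorem for general measures of accuracy. Fix $L$ and $\lambda$, and let every range be $[0,L]$. For each $r$ take $\epsilon$ and $\delta_1,\dots,\delta_r$, all of which may depend on $r$, such that
\begin{equation}\label{eq:regime}
\delta_+/\epsilon=\lambda,\qquad \dmax\to0,\qquad \dmax/\epsilon\to0\qquad\text{as } r\to\infty.
\end{equation}
For equal sensitivities $\delta=\lambda\epsilon/r$, this only requires $\epsilon=o(r)$. For a nonempty finite set $\G$ of continuous functions on $[0,L]^2$, define
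\[
V_r(\G)=\sup_{\s}\ \inf_{\mathcal R}\ \sup_{\x}\ \max_{j}\ \max_{g\in\G}\ \E\,g\big(s_j^*,s_j(\x)\big).
\]
The first supremum is over all statistics with these bounds and sensitivities, on any record space and for any $n$. The infimum is over all in-bounds $\epsilon$-DP mechanisms. A mechanism may be designed for the statistic and may use the whole data set.

\begin{pro}[\textbf{limit of the best possible guarantee}]\label{pro:limit}
Under (\ref{eq:regime}),
\[
\lim_{r\to\infty}V_r(\G)=\min_Q\ \max_{t\in[0,L]}\ \max_{g\in\G}\int g(y,t)\,Q_t(dy),
\]
where the minimum is over the $\lambda$-stable rules on $[0,L]$ and is attained. Widened mechanisms achieve the limit.
\end{pro}

The proof is in Appendix \ref{app:limit}. Call a pair $(b,v)$ \emph{attainable} if absolute bias at most $b+o(1)$ and MSE at most $v+o(1)$ can be guaranteed for all coordinates of all such statistics. Formally, this means $\lim V_r(\G)\le0$ for $\G=\{y-t-b,\ t-y-b,\ (y-t)^2-v\}$. By Proposition \ref{pro:limit}, $(b,v)$ is attainable if and only if some $\lambda$-stable rule has absolute bias at most $b$ and MSE at most $v$ at every $t$. Appendix \ref{app:exact} derives the following values.

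\begin{pro}[\textbf{exact limiting bias and MSE}]\label{pro:exact}
Let $\theta=L/(2\lambda)$.
\begin{itemize}
\item[\textbf{(a)}] The least bias in an attainable pair is $b_0=\frac L2\max(1-\theta,0)$. In particular, the bias can be made to vanish if and only if $L\ge2\lambda$.
\item[\textbf{(b)}] If $L\ge\lambda$, every attainable pair satisfies $\sqrt v+3b\ge\lambda$.
\item[\textbf{(c)}] The least $v$ for which $(b_0,v)$ is attainable is $\frac{L^2}4\max(\theta,1-\theta)$ if $L\le2\lambda$, and $\lambda^2$ if $L\ge4\lambda$. For $2\lambda<L<4\lambda$ it lies in $[\lambda^2,\frac{81}{64}\lambda^2]$.
\item[\textbf{(d)}] If $L\le\lambda$, then $(b,v)$ is attainable if and only if $b\ge b_0$ and $v\ge(1-\theta)L^2/4$.
\end{itemize}
\end{pro}

By (\ref{eq:linf}), the BIT version of the $l_\infty$ mechanism has limiting MSE at most $\lambda^2/3$, which is smaller than that of widened rounding. Part (b) shows that the difference is a necessary cost of removing the bias. When $L\ge\lambda$, a guarantee of MSE $\lambda^2/3$ forces a bias of at least $0.14\lambda$.

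\section{Numerical Illustration}\label{sec:num}
Consider $r=1000$ proportions computed from $n=10000$ records, with $\epsilon=1$. Here $\delta=10^{-4}$, $\lambda=0.1$ and $L=1$. The entries of Table \ref{tab} come from the formulas above and from Proposition 1 of \citet{liu}; they are not simulated.

\begin{table}[htb]
\centering
\caption{Release of 1000 proportions. Entries marked $\approx$ are values at $\s=\mathbf 0$. Entries marked $\le$ hold for all $\s$.}\label{tab}
\begin{tabular}{llll}
\hline
mechanism & absolute bias & MSE & root MSE of the total\\
\hline
truncated Laplace & $\approx0.100$ & $\le0.0200$ & $\approx100$\\
BIT Laplace & $\approx0.050$ & $\le0.0200$ & $\approx50$\\
BIT $l_\infty$ & $\approx0.025$ & $\le0.0034$ & $\approx25$\\
widened rounding, $\eta=0.05$ & $\le0.0020$ & $\le0.0118$ & $\le4.5$\\
widened rounding, $\eta=0.2$ & $\le0.00046$ & $\le0.0159$ & $\le4.1$\\
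\hline
\end{tabular}
\end{table}

With $\eta=0.2$, the worst-case bias is more than 100 times smaller than that of the BIT Laplace mechanism, and the MSE bound is smaller as well. The $l_\infty$ mechanism has the smallest MSE bound for a single proportion, but its worst-case error for the total is at least six times that of widened rounding with $\eta=0.2$.

\section{Discussion}\label{sec:disc}
Sharing a privacy budget among many bounded statistics increases their variance. As long as the ranges are longer than $2\lambda$ by a fixed factor, it need not increase the order of their bias. Below the threshold $2\lambda$, a bias proportional to the range is unavoidable.

Several ingredients have precedents. Drawing one radius and then treating the coordinates independently is how \citet{su} sample the $l_\infty$ mechanism. Obtaining pure DP from exponentially discounted likelihoods at nearby inputs is the idea behind the extension theorem of \citet{borgs} and the envelope construction of \citet{fitz}; \citet{lin} give a different conversion to pure DP. The point of (\ref{eq:wide}) is that its mass does not depend on the data, so that normalization uses none of the budget. Coarse rounding has been combined with private noise to save random bits \citep{csv,gkkm}. Stability is an infinitesimal form of approximate DP with $\epsilon=0$, for which \citet{gv} studied uniform noise. A reduction of many releases to a one-dimensional problem appears for approximate DP in \citet{cactus}, with the Kullback--Leibler divergence in the place of total variation. Finally, the averaging over data sets in Appendix \ref{app:limit} is of the kind used by \citet{bdkt}.

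The results have limits. The lower bounds concern guarantees that use only the bounds and the individual sensitivities, and a particular statistic may allow more. For a histogram, whose $l_1$ sensitivity is far below $\delta_+$, Laplace noise of a much smaller scale suffices and our comparison does not apply. The rounding rule has coarse outputs, which suit aggregation better than the reading of a single value. We have not found a closed form for the whole boundary of the attainable set when $L>\lambda$, or the rate at which the bias vanishes when $L=2\lambda$. Multivariable constraints also remain to be studied.

\section*{Appendix}
\appendix
\numberwithin{equation}{section}

\section{Proof of Proposition \ref{pro:priv}}\label{app:priv}
All the measures in (\ref{eq:wide}) are supported within the bounds. Let $|t-t'|\le\delta$. Since $Q_{t'}-Q_t=(2h)^{-1}\int_t^{t'}(A_x-B_x)\,dx$, we have
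\[
Q_{t'}^{u+\delta}-Q_t^u=\frac1{2h}\int_{t+u}^{t'+u+\delta}A_x\,dx+\frac1{2h}\int_{t'-u-\delta}^{t-u}B_x\,dx\ \ge0 .
\]
Let $C$ be the sum over $k$ of the weights in (\ref{eq:N}). It is finite and does not depend on the data. If $\s$ and $\s'$ come from neighboring data sets, then for every output $\y$,
\begin{align*}
\Pr(\s^*=\y\mid\s)&=C^{-1}\sum_{k\ge0}e^{-\epsilon k}\prod_jQ_{j,s_j}^{k\delta_j}(y_j)\\
&\le C^{-1}\sum_{k\ge0}e^{-\epsilon k}\prod_jQ_{j,s'_j}^{(k+1)\delta_j}(y_j)\le e^\epsilon\Pr(\s^*=\y\mid\s').
\end{align*}
This proves $\epsilon$-DP. If $\sum_j\delta_j/h_j\le(1-\eta)\epsilon$, then
\[
\frac{\Pr(N=k+1)}{\Pr(N=k)}=e^{-\epsilon}\prod_j\Big(1+\frac{\delta_j}{h_j+k\delta_j}\Big)\le e^{-\eta\epsilon}.
\]
Summing gives $\Pr(N\ge k+1)\le e^{-\eta\epsilon}\Pr(N\ge k)$, so $\Pr(N\ge k)\le e^{-\eta\epsilon k}$. This gives the bound on $\E(N)$. It also shows that $N$ is stochastically smaller than an exponential variable with mean $1/(\eta\epsilon)$, which gives the bound on $\E(N^2)$. Given $N$, the law of $s_j^*$ is a mixture of $Q_{j,s_j}$ and another distribution, and the latter has weight $N\delta_j/(h_j+N\delta_j)\le N\delta_j/h_j$. Hence $\|\mathrm{law}(s_j^*)-Q_{j,s_j}\|\le2\delta_j\E(N)/h_j$. \qed

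\section{Proof of Proposition \ref{pro:main}}\label{app:main}
For a distribution $P$, write $m(P)$ for its mean and $D(P,x)=\int(y-x)^2P(dy)$.

\medskip\noindent\textbf{Lemma B.1.} \textit{Let $\kappa=9/8$ if $2h<c_1-c_0<4h$, and $\kappa=1$ otherwise. The rounding rule is simple and $h$-stable. It satisfies $m(Q_t)=t$ and $D(Q_t,t)\le\kappa^2h^2$ for $t\in[c_0,c_1]$. For all but finitely many real $x$,}
\begin{equation}\label{eq:AB}
\begin{gathered}
0\le m(A_x)-\bar x\le2h,\qquad 0\le\bar x-m(B_x)\le2h,\\
D(A_x,\bar x)\le(2\kappa h)^2,\qquad D(B_x,\bar x)\le(2\kappa h)^2 .
\end{gathered}
\end{equation}

\noindent\textit{Proof.} Outside the range, $A_x=B_x=\pt{\bar x}$ and (\ref{eq:AB}) is clear. Take $2h=1$. Adjacent blocks agree at their common endpoint, so we may treat each block separately. The identity $m(Q_t)=t$ holds at the listed values of $t$, and hence everywhere. Each block is symmetric under reflection about its midpoint. Reflection exchanges $A$ and $B$ and preserves the claims, so it is enough to check pieces that cover the left half. On each piece below, $Q_x'$ is the difference of two distributions with disjoint supports. Thus $\|Q'_x\|=2=1/h$, and the two distributions are $A_x$ and $B_x$.

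In block (i), and in block (iii) for $0<x<\frac12+d$, we have $A_x=\pt1$, $B_x=\pt0$ and $D(Q_x,x)=x(1-x)\le\frac14$. Since $0<x<1$, (\ref{eq:AB}) holds.

In block (ii), for $0<x<\ell/2<1$, we have $B_x=\pt0$ and $A_x=(2-2/\ell)\pt{\ell/2}+(2/\ell-1)\pt\ell$. The latter has mean $1$ and second moment $q=\ell(3-\ell)/2\le9/8$. So $D(A_x,x)=q-2x+x^2\le\kappa^2$, and (\ref{eq:AB}) holds. Also $D(Q_x,x)=qx-x^2\le q^2/4\le\kappa^2/4$.

In block (iii), for $\frac12+d<x<1+d$, we have $A_x=\pt{1+2d}$ and $B_x=(1-2d)\pt0+2d\pt1$. Then $m(A_x)-x\in[d,\frac12+d]$, $x-m(B_x)\in[\frac12-d,1-d]$, and
\[
D(B_x,x)\le(1-d)^2+2d(1-2d)=1-3d^2 .
\]
So (\ref{eq:AB}) holds. Writing $x=\frac12+d+\rho/2$ with $\rho\in[0,1]$, the variance of the mixture $Q_x$ is
\[
(1-\rho)(\tfrac14-d^2)+\rho d^2+\tfrac14\rho(1-\rho).
\]
This is affine in $d^2$. It equals $(1-\rho^2)/4$ at $d^2=0$ and $\rho(2-\rho)/4$ at $d^2=\frac14$, so it is at most $\frac14$. \qed

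\medskip
Since $\sum_j\delta_j/h=(1-\eta)\epsilon$, Proposition \ref{pro:priv} applies. Fix $j$, drop it from the notation, and condition on $N$. Put $u=N\delta$. If $u=0$, the law of $s^*$ is $Q_s$. Otherwise it is
\[
\frac{hQ_s+uS}{h+u},\qquad\text{where }S=\frac1{2u}\int_s^{s+u}A_x\,dx+\frac1{2u}\int_{s-u}^sB_x\,dx .
\]

\noindent\textbf{Part (a).} By (\ref{eq:AB}), $m(A_x)-s\in[0,2h+u]$ in the first integral and $m(B_x)-s\in[-2h-u,0]$ in the second. Each term of $S$ has mass $\frac12$, so $|m(S)-s|\le h+u/2$. As $m(Q_s)=s$, it follows that
\begin{equation}\label{eq:condbias}
|\E(s^*\mid N)-s|\le u=N\delta .
\end{equation}
Now take expectations and use the bound on $\E(N)$.

\medskip\noindent\textbf{Part (b).} In both integrals $|\bar x-s|\le u$. By (\ref{eq:AB}) and Minkowski's inequality, $D(S,s)\le(2\kappa h+u)^2\le\kappa^2(2h+u)^2$. Hence
\[
\E\big((s^*-s)^2\mid N\big)\le\kappa^2\,\frac{h^3+u(2h+u)^2}{h+u}=\kappa^2(h^2+3hu+u^2).
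\]
Since $\E(u)\le\beta$ and $\E(u^2)\le2\beta^2$, the MSE is at most $\kappa^2(h+\beta)(h+2\beta)$.

\medskip\noindent\textbf{Part (c).} The coordinates are independent given $N$. By (\ref{eq:condbias}), the conditional second moment of $\sum_ja_j(s_j^*-s_j)$ is at most $\sum_ja_j^2\,\mathrm{var}(s_j^*\mid N)+N^2(\sum_j|a_j|\delta_j)^2$. Take expectations and use (b) and the bound on $\E(N^2)$. \qed

\section{Proof of Proposition \ref{pro:two}}\label{app:two}
Translate so that $c_{j0}=0$, and let $b$ be the worst-case absolute bias. Suppose two inputs have $s_j=0$ and $s_j=t$, and that the output law at the second is at most $e^a$ times the law at the first. Since $s_j^*\ge0$, the two means satisfy the same inequality. So $t-b\le e^ab$, that is, $b\ge t/(1+e^a)$.

For (a), move $s_j$ from $0$ to $\lambda$ and keep the other coordinates fixed. The Laplace density changes by a factor of at most $e$, and post-processing preserves this bound. Take $t=\lambda$ and $a=1$.

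For (b), let $k=\lceil1/\epsilon\rceil$, so that $1\le k\epsilon\le2$ and $k\delta_j\le L_j$. Use $n\ge k$ binary records and $s_j=\min(\delta_j\sum_ix_i,L_j)$. Changing $k$ records of the all-zero data set gives $t=k\delta_j$ and $a=k\epsilon$. The inequality $1+e^a\le5a$ holds at $a=1$ and $a=2$, and so on $[1,2]$ by convexity. Hence $b\ge\delta_j/(5\epsilon)$. \qed

\section{Proof of Proposition \ref{pro:limit}}\label{app:limit}
For a rule $Q$ let $J(Q)=\max_{t,g}\int g(y,t)Q_t(dy)$, and let $V$ be the infimum of $J$ over $\lambda$-stable rules. Let $H$ bound $|g|$ for all $g\in\G$. Let $\omega(\rho)$ be the largest value of $|g(y,t)-g(y',t')|$ over $g\in\G$ and $|y-y'|+|t-t'|\le\rho$. The function $\omega$ is bounded and tends to $0$ as $\rho\to0$. For a positive integer $M$, put $t_i=iL/M$ for $i=0,\dots,M$.

\medskip\noindent\textbf{Lemma D.1.} \textit{If $Q^{(k)}$ is $h_k$-stable and $h_k\to\lambda$, then there is a $\lambda$-stable rule $Q$ with $J(Q)\le\liminf J(Q^{(k)})$. In particular, $V$ is attained.}

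\medskip\noindent\textit{Proof.} Pass to a subsequence along which $J(Q^{(k)})$ tends to its lower limit and $Q_t^{(k)}$ converges weakly, to $Q_t$ say, for every $t$ in a countable dense set. The norm $\|\cdot\|$ is lower semicontinuous under weak convergence, so $\|Q_t-Q_{t'}\|\le|t-t'|/\lambda$ on that set. Extend $Q$ to $[0,L]$ by continuity in norm. The bound on $J$ passes through both limits because each $g$ is continuous. \qed

\medskip\noindent\textbf{Upper bound.} Take a $\lambda$-stable rule with $J(Q)=V$. Round the output of each $Q_{t_i}$ down to the grid $\{t_0,\dots,t_M\}$, and interpolate linearly in $t$. The result is simple and $\lambda$-stable. Mixing it with $\pt0$, with weight $\eta$ on $\pt0$, gives a simple $\lambda/(1-\eta)$-stable rule with $J\le V+\omega(2L/M)+2\eta H$. Use this rule for every coordinate in Definition \ref{def:mech}. By Proposition \ref{pro:priv},
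\[
V_r(\G)\le V+\omega(2L/M)+2\eta H+\frac{2H\dmax}{\eta\epsilon\lambda}.
\]
Letting $r\to\infty$, and then $M\to\infty$ and $\eta\to0$, gives $\limsup V_r(\G)\le V$.

\medskip\noindent\textbf{Lower bound.} Fix $r$ and put $W=V_r(\G)+1/r$. We construct a rule that is nearly $\lambda$-stable and whose value of $J$ is not much more than $W$.

\medskip\noindent\textit{Step 1: a private family indexed by a lattice.} We claim that there are distributions $P_\z$ on $[0,L]^r$, for $\z\in\mathbb Z^r$, such that
\begin{equation}\label{eq:lattice}
P_\z\le e^\epsilon P_{\z'}\ \text{ if }\|\z-\z'\|_\infty\le1,\qquad \int g\big(y_j,\overline{\delta_jz_j}\big)\,dP_\z\le W\ \text{ for all } j,g .
\end{equation}
Let $m$ be a positive integer, $K=2^rm$ and $n=(2r+2)K$. Take records in $\{0,1\}^r$, and let $s_j(\x)$ be the point of $[0,L]$ nearest to $\delta_j(\sum_ix_{ij}-K)$. This statistic has the required bounds and sensitivities. Some in-bounds $\epsilon$-DP mechanism therefore has $\E g(s_j^*,s_j)\le W$ for all $\x$, $j$ and $g$. By permuting the records at random first, we may assume that it depends only on their multiset.

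Let $\Gamma$ be the set of records with at least two ones. For $\|\z\|_\infty\le m$ and $w\in\{1,\dots,m\}^\Gamma$, form a data set $\x(\z,w)$ as follows. It has $w_\gamma$ copies of each $\gamma\in\Gamma$, it has $K+z_j-\sum_\gamma\gamma_jw_\gamma$ copies of the $j$-th unit vector, and its other records are zero. Since $\sum_\gamma\gamma_jw_\gamma\le(2^{r-1}-1)m$, the number of copies of a unit vector is between $1$ and $2K$. There are at most $(2r+1)K<n$ nonzero records. So the data set is well defined and contains every element of $\{0,1\}^r$. Its column sums are $K+z_j$, and these sums and $w$ determine it. Let $P_\z^m$ be the output law at $\x(\z,w)$, averaged over uniform $w$.

Suppose that $\z'=\z+\sigma$ with $\sigma\in\{-1,0,1\}^r$ and $\|\z'\|_\infty\le m$. The positive and negative parts $\sigma^+,\sigma^-$ are records. Replacing one copy of $\sigma^-$ by $\sigma^+$ changes the column sums by $\sigma$. It also translates $w$ by a fixed vector with at most two nonzero entries, each equal to $\pm1$. For all but a fraction $2/m$ of the values of $w$, the translate $w'$ lies in $\{1,\dots,m\}^\Gamma$, and the new data set is $\x(\z',w')$. Hence, for continuous $\phi$ with $0\le\phi\le1$,
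\[
\int\phi\,dP_\z^m\le e^\epsilon\int\phi\,dP_{\z'}^m+2/m .
\]
Let $m\to\infty$ along a subsequence on which $P_\z^m$ converges weakly for every $\z$. The limits satisfy (\ref{eq:lattice}).

\medskip\noindent\textit{Step 2: a gradient bound.} Let $p_\z$ be the density of $P_\z$ with respect to $P_{\mathbf 0}$. After discarding a null set, we have $p_{\mathbf 0}=1$ and $p_\z\le e^\epsilon p_{\z'}$ everywhere for $\|\z-\z'\|_\infty\le1$. In particular $|\log p_\z|\le\epsilon\|\z\|_\infty$. For $\s\in\mathbb R^r$ let $\z(\s)$ have coordinates $\lfloor s_j/\delta_j\rfloor$. With $\tau>0$ and a standard Gaussian vector $\mathbf Z$, define
\[
f_\s(\y)=\E\,p_{\z(\s+\tau\mathbf Z)}(\y).
\]
This is a probability density with respect to $P_{\mathbf 0}$, and it is positive and smooth in $\s$. If $|\xi_j|\le\delta_j$ for all $j$, then $\|\z(\cdot+\xi)-\z(\cdot)\|_\infty\le1$, so $f_{\s+\xi}\le e^\epsilon f_\s$.

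The function $\s\mapsto\log f_\s(\y)+\|\s\|_2^2/(2\tau^2)$ is the logarithm of the Laplace transform of a positive measure, so it is convex. Write $\partial_j=\partial/\partial s_j$. For fixed $\s$ and $\y$, choose $\xi_j=\delta_j\,\mathrm{sign}(\partial_jf_\s(\y))$. Convexity gives
\[
\epsilon\ge\log f_{\s+\xi}(\y)-\log f_\s(\y)\ge\sum_j\delta_j\,|\partial_j\log f_\s(\y)|-\frac{\dmax\delta_+}{2\tau^2}.
\]
Multiply by $f_\s(\y)/\delta_+$ and integrate over $\y$. For every $\s$,
\begin{equation}\label{eq:grad}
\sum_j\frac{\delta_j}{\delta_+}\int|\partial_jf_\s|\,dP_{\mathbf 0}\le\alpha,\qquad\text{where }\alpha=\frac1\lambda+\frac{\dmax}{2\tau^2}.
\end{equation}
For $\s\in[0,L]^r$ and $\z=\z(\s+\tau\mathbf Z)$ we have $|\overline{\delta_jz_j}-s_j|\le\tau|Z_j|+\dmax$. So (\ref{eq:lattice}) also gives
\begin{equation}\label{eq:loss}
\int g(y_j,s_j)f_\s\,dP_{\mathbf 0}\le W',\qquad\text{where }W'=W+\E\,\omega(\tau|Z_1|+\dmax).
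\end{equation}

\medskip\noindent\textit{Step 3: reduction to one coordinate.} Call a tuple $(R_0,\dots,R_M)$ of distributions on $[0,L]$ admissible if $\int g(y,t_i)R_i(dy)\le W'$ for all $i$ and $g$. Let $\mathcal D$ be the set of $d\in\mathbb R^M$ for which some admissible tuple has $(M/L)\|R_i-R_{i-1}\|\le d_i$ for all $i$. The set $\mathcal D$ is convex.

Let $\pi$ be any probability vector of length $M$. Draw $S_1,\dots,S_r$ independently from the density that equals $\pi_iM/L$ on $(t_{i-1},t_i)$. Choose $j$ with probability $\delta_j/\delta_+$, and let $\mathbf S^{j,t}$ be the vector $\mathbf S$ with its $j$-th entry replaced by $t$. Define $R_i$ as the unconditional law of $y_j$ when $\y$ is drawn from $f_{\mathbf S^{j,t_i}}$. This tuple is admissible by (\ref{eq:loss}). Taking marginals and mixtures does not increase $\|\cdot\|$, so
\[
\|R_i-R_{i-1}\|\le\sum_j\frac{\delta_j}{\delta_+}\int_{t_{i-1}}^{t_i}\E\int|\partial_jf_{\mathbf S^{j,t}}|\,dP_{\mathbf 0}\,dt .
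\]
Multiplying by $\pi_iM/L$ and summing over $i$ averages $t$ over the law of $S_j$. By (\ref{eq:grad}),
\[
\sum_i\pi_i\frac ML\|R_i-R_{i-1}\|\le\E\sum_j\frac{\delta_j}{\delta_+}\int|\partial_jf_{\mathbf S}|\,dP_{\mathbf 0}\le\alpha .
\]
Thus for every $\pi$ there is $d\in\mathcal D$ with $\pi\cdot d\le\alpha$.

It follows that $\mathcal D$ meets the open convex set $(-\infty,\alpha+1/r)^M$. Otherwise a hyperplane would separate the two sets. Its normal would have nonnegative entries, because the second set is unbounded below in each coordinate. After normalization it would be a probability vector $\pi$ with $\pi\cdot d\ge\alpha+1/r$ on $\mathcal D$, a contradiction. So some admissible tuple has $\|R_i-R_{i-1}\|\le(\alpha+1/r)L/M$ for all $i$. Linear interpolation turns it into an $(\alpha+1/r)^{-1}$-stable rule with $J\le W'+\omega(L/M)$.

\medskip\noindent\textit{Step 4: passage to the limit.} Take $\tau=\dmax^{1/3}$ and $M=r$. By (\ref{eq:regime}) and dominated convergence, $\alpha\to1/\lambda$ and $W'+\omega(L/M)=V_r(\G)+o(1)$. Lemma D.1 gives $V\le\liminf V_r(\G)$. \qed

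\section{Proof of Proposition \ref{pro:exact}}\label{app:exact}
By Proposition \ref{pro:limit} it is enough to consider $\lambda$-stable rules. We first give the constructions. If $\theta\ge1$, Lemma B.1 with $h=\lambda$ gives an unbiased rule with MSE at most $\frac{81}{64}\lambda^2$, and at most $\lambda^2$ when $\theta\ge2$. If $\theta\le1$, take
\[
Q_t=(1-\theta)\pt{L/2}+\theta\big[(1-t/L)\pt0+(t/L)\pt L\big].
\]
Here $\|Q_t'\|=2\theta/L=1/\lambda$. With $x=t-L/2$, the bias is $-(1-\theta)x$, which is at most $b_0$ in absolute value. The MSE is $(1-\theta)x^2+\theta(L^2/4-x^2)\le\frac{L^2}4\max(\theta,1-\theta)$. This proves all the upper bounds.

For the lower bounds, let $Q$ be $\lambda$-stable with absolute bias at most $b$ and MSE at most $v$.

\medskip\noindent\textbf{Part (a).} The positive and negative parts of $Q_L-Q_0$ have equal masses, at most $\theta$. Hence
\begin{equation}\label{eq:ends}
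L-2b\le m(Q_L)-m(Q_0)\le\theta L,
\end{equation}
which gives $b\ge b_0$.

\medskip\noindent\textbf{Part (b).} Since $\|Q_\lambda-Q_0\|\le1$, there is a measure $\nu\ge0$ of mass $\frac12$ with $\nu\le Q_0$ and $\nu\le Q_\lambda$. The outputs are nonnegative, so $\int y\,d\nu\le m(Q_0)\le b$. Together with $m(Q_\lambda)\ge\lambda-b$, this gives
\[
\int(\lambda-y)\,d\nu\ge\frac\lambda2-b,\qquad\int(y-\lambda)\,d(Q_\lambda-\nu)\ge\frac\lambda2-2b .
\]
Adding the two, we obtain $\sqrt v\ge\int|y-\lambda|\,dQ_\lambda\ge\lambda-3b$.

\medskip\noindent\textbf{Parts (c) and (d).} If $\theta\ge1$, then $b_0=0$, and (b) gives $v\ge\lambda^2$ when $b=b_0$. Now let $\theta\le1$. The laws $Q_0$ and $Q_L$ have a common part of mass at least $1-\theta$. Since $y^2+(L-y)^2\ge L^2/2$, adding the MSE at $0$ and at $L$ gives $v\ge(1-\theta)L^2/4$, whatever the value of $b$. With (a) and the construction above, this proves (d).

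If in addition $b=b_0$, then equality holds throughout (\ref{eq:ends}). This forces $Q_L-Q_0=\theta(\pt L-\pt0)$, so $Q_0(\{0\})\ge\theta$ and $Q_L(\{L\})\ge\theta$. By stability, the probability of a set changes by at most $\theta/2$ when $t$ moves by $L/2$. Thus $Q_{L/2}$ has mass at least $\theta/2$ at each of $0$ and $L$, and $v\ge\theta L^2/4$. This completes (c). \qed

\begin{thebibliography}{99}
\bibitem[Alghamdi et~al.(2022)]{cactus} Alghamdi, W., Asoodeh, S., Calmon, F.~P., Kosut, O., Sankar, L., and Wei, F. (2022). Cactus mechanisms: Optimal differential privacy mechanisms in the large-composition regime. arXiv:2207.00420.
\bibitem[Bhaskara et~al.(2012)]{bdkt} Bhaskara, A., Dadush, D., Krishnaswamy, R., and Talwar, K. (2012). Unconditional differentially private mechanisms for linear queries. In \emph{Proceedings of STOC}.
\bibitem[Borgs et~al.(2018)]{borgs} Borgs, C., Chayes, J., Smith, A., and Zadik, I. (2018). Private algorithms can always be extended. arXiv:1810.12518.
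\bibitem[Calmon et~al.(2025)]{calmon} Calmon, F., Du, E., Dwork, C., Finley, B., and Franguridi, G. (2025). Debiasing functions of private statistics in postprocessing. In \emph{Proceedings of FORC}. arXiv:2502.13314.
\bibitem[Canonne et~al.(2025)]{csv} Canonne, C.~L., Su, F.~E., and Vadhan, S.~P. (2025). The randomness complexity of differential privacy. In \emph{Proceedings of ITCS}.
\bibitem[Dwork et~al.(2006)]{dmns} Dwork, C., McSherry, F., Nissim, K., and Smith, A. (2006). Calibrating noise to sensitivity in private data analysis. In \emph{Theory of Cryptography}, 265--284.
\bibitem[Fitzsimons(2026)]{fitz} Fitzsimons, J. (2026). Pure-DP statistical query release at the conjectured square-root rate. arXiv:2607.20418.
\bibitem[Geng and Viswanath(2016)]{gv} Geng, Q. and Viswanath, P. (2016). Optimal noise adding mechanisms for approximate differential privacy. \emph{IEEE Transactions on Information Theory}, 62(2).
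\bibitem[Ghentiyala et~al.(2026)]{gkkm} Ghentiyala, S., Kamath, P., Kumar, R., and Manurangsi, P. (2026). Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880.
\bibitem[Hardt and Talwar(2010)]{ht} Hardt, M. and Talwar, K. (2010). On the geometry of differential privacy. In \emph{Proceedings of STOC}, 705--714.
\bibitem[Hillebrand et~al.(2026)]{hill} Hillebrand, Q., Imola, J., Pagh, R., and Sejer, S. (2026). Privacy by postprocessing the discrete Laplace mechanism. arXiv:2605.06502.
\bibitem[Holohan et~al.(2018)]{holohan} Holohan, N., Antonatos, S., Braghin, S., and Mac~Aonghusa, P. (2018). The bounded Laplace mechanism in differential privacy. arXiv:1808.10410.
\bibitem[Lin et~al.(2025)]{lin} Lin, Y., Wang, E., Ma, Y.-A., and Wang, Y.-X. (2025). Purifying approximate differential privacy with randomized post-processing. arXiv:2503.21071.
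\bibitem[Liu(2016)]{liu} Liu, F. (2016). Statistical properties of sanitized results from differentially private Laplace mechanism with univariate bounding constraints. arXiv:1607.08554.
\bibitem[McGlinchey and Mason(2021)]{mm} McGlinchey, A. and Mason, O. (2021). Observations on the bias of nonnegative mechanisms for differential privacy. arXiv:2101.02957.
\bibitem[Steinke and Ullman(2015)]{su} Steinke, T. and Ullman, J. (2015). Between pure and approximate differential privacy. arXiv:1501.06095.
\bibitem[Zhu et~al.(2020)]{zhu} Zhu, K., Van~Hentenryck, P., and Fioretto, F. (2020). Bias and variance of post-processing in differential privacy. arXiv:2010.04327.
\end{thebibliography}
\end{document}
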